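# Structured Sparse Recovery using a Single Inner Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification on a union of subspaces can be posed as the search for a representation that uses few blocks of a dictionary. Elhamifar and Vidal gave coherence conditions under which two convex programs find this representation, for every $q\ge1$ and with linearly dependent data allowed in each block. However, their proof passes through auxiliary optimization problems and a bound involving an inverse Gram matrix, and it treats the two programs separately. In this paper, we prove both results by one comparison with a feasible point and one inner product. The argument uses no earlier recovery result. It also gives weaker sufficient conditions, and we show that the condition for the first program is sharp. In addition, we show that one norm in the original statement must be read as in its journal version, since the literal statement fails for $q>2$.

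## 1. Introduction

Training data from several classes form a dictionary $\boldsymbol B=[\boldsymbol B[1]\ \cdots\ \boldsymbol B[n]]$ with blocks $\boldsymbol B[i]\in\mathbb R^{D\times m_i}$. To classify a vector $\boldsymbol y$, Elhamifar and Vidal [4] solve one of the convex programs

$$P_{\ell_q/\ell_1}:\quad \min\sum_{i=1}^n\|\boldsymbol c[i]\|_q\quad\text{s.t.}\quad \boldsymbol y=\boldsymbol{Bc},\tag{1}$$

$$P'_{\ell_q/\ell_1}:\quad \min\sum_{i=1}^n\|\boldsymbol B[i]\boldsymbol c[i]\|_q\quad\text{s.t.}\quad \boldsymbol y=\boldsymbol{Bc}.\tag{2}$$

These stand in for the non-convex programs $P_{\ell_q/\ell_0}$ and $P'_{\ell_q/\ell_0}$, which minimize the number of nonzero terms in the same sums. The main result of [4], stated there as Theorems 1 and 2, is that both relaxations are exact when the spans of the blocks are sufficiently incoherent. The proofs appear in [5] and are the only ones we know at this level of generality. Other coherence results for blocks [1, 3, 7, 12] concern Euclidean norms and blocks with independent columns.

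**Challenges.** When every block is a single unit vector, the result has a short classical proof. Two questions arise in the general case.

**C1–** The classical proof rests on the null space property, which fails as soon as one block has dependent columns. *Can dependent columns be allowed without lengthening the argument?*

**C2–** The first program penalizes coefficients, while the second penalizes vectors in $\mathbb R^D$. *Can one argument cover both programs and all $q\ge1$?*

**Paper contributions.** We answer both questions with Proposition 1, whose proof consists of two chains of inequalities. The two theorems of [4] follow by substituting constants, and they hold under weaker conditions. Uniqueness of the sparse decomposition, which is a hypothesis in [5], comes out as a conclusion. The ingredients have precedents, credited in Section 2. Our contribution is to combine them so that the other steps of the known proof become unnecessary.

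**Paper organization.** Section 2 reviews the existing proofs. Section 3 puts the two programs in a common form. Section 4 states and proves the theorems. Section 5 gives two examples that are not needed for the proofs, and Section 6 concludes.

## 2. Recovery via Null Space Conditions

We first recall how the known proofs proceed. Nothing in this section is assumed later.

For unit columns with coherence $\mu$, the condition $(2k-1)\mu<1$ is due to Donoho and Elad [2] and to Gribonval and Nielsen [8]. The textbook proof [6, Chapter 5], [11, Theorem 5.10] reduces recovery to the null space property: every nonzero null vector has less than half of its $\ell_1$ norm on any $k$ entries. It then takes inner products of the null relation with each of $k$ columns and adds the resulting inequalities. A block form of the property is used in [1]. If a block has dependent columns, some null vector is supported on that block alone, and the property is false.

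The proof in [5] avoids this obstacle in several steps. It characterizes recovery by comparing two auxiliary programs, one on the correct blocks and one on the others [5, Theorem 1]. It then bounds the $\ell_1$ operator norm of a matrix of the form $(\boldsymbol E^\top\boldsymbol E)^{-1}\boldsymbol E^\top\widehat{\boldsymbol E}$ [5, Lemma 2] and deduces a coherence condition [5, Proposition 3]. The second program has its own characterization and analysis.

We keep two ideas from these works. The first, from the proof of [5, Theorem 1], is to compare a minimizer with a corrected vector supported on the right blocks. The second is the classical inner product with a null relation. We apply it only to the largest error on the support, in the spirit of the sup-norm estimates of Lounici [10] and the condition $\mathbf Q_{s,\infty}$ of Juditsky et al. [9], who also allow general block norms.

The simplification comes from measuring the error of each block in $\mathbb R^D$ and correcting each block separately. Dependencies within a block then play no role, and no auxiliary program or matrix inverse is needed.

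## 3. Recovery via Block Costs

Throughout, $n\ge2$, $k\ge1$, $1\le q\le\infty$, and $S_i\ne\{0\}$ is the column span of $\boldsymbol B[i]$. A vector $\boldsymbol y$ is a combination of $k$ blocks if it has a decomposition

$$\boldsymbol y=\sum_{i=1}^n\boldsymbol s_i,\qquad \boldsymbol s_i\in S_i,\qquad \Lambda\triangleq\{i:\boldsymbol s_i\ne0\},\qquad|\Lambda|\le k.\tag{3}$$

**Equivalence of programs.** As in [5], the objects to be recovered are $\Lambda$ and the vectors $\boldsymbol s_i$. We call a convex program *equivalent* to its non-convex counterpart if:

- both programs have solutions;
- every solution of either satisfies $\boldsymbol B[i]\boldsymbol c[i]=\boldsymbol s_i$ for all $i$;
- every solution of the convex program solves the non-convex one.

When each block has independent columns, this says that the two programs have the same unique solution. For the primed programs, whose objectives depend only on the vectors $\boldsymbol B[i]\boldsymbol c[i]$, it always gives equal solution sets. For the unprimed programs, equal solution sets cannot be required: adding a large null vector of an active block preserves the block count but increases the convex objective.

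**A common form.** Up to a positive factor in the objective, both (1) and (2) have the form

$$P_f:\quad\min\sum_{i=1}^n f_i(\boldsymbol c[i])\quad\text{s.t.}\quad\boldsymbol y=\boldsymbol{Bc},\tag{4}$$

where each $f_i$ is a seminorm. We will choose the factor and a constant $\kappa$ so that the following hold for every $i$.

**(A)** $\|\boldsymbol B[i]\boldsymbol z\|_2\le f_i(\boldsymbol z)$ for every $\boldsymbol z$.

**(B)** Every $\boldsymbol v\in S_i$ equals $\boldsymbol B[i]\boldsymbol z$ for some $\boldsymbol z$ with $f_i(\boldsymbol z)\le\kappa\|\boldsymbol v\|_2$.

## 4. Theoretical Results

We begin with the constants of [4]. The first compares different blocks, and the others describe one block at a time.

**Definition 1** *The mutual subspace coherence $\mu_S$ is the least number such that $|\boldsymbol x^\top\boldsymbol z|\le\mu_S\|\boldsymbol x\|_2\|\boldsymbol z\|_2$ whenever $\boldsymbol x\in S_i$, $\boldsymbol z\in S_j$ and $i\ne j$.*

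**Definition 2** *Let $\epsilon_q$ be the least number such that each $\boldsymbol B[i]$ has a submatrix $\bar{\boldsymbol B}[i]$, whose columns are a basis of $S_i$, with*

$$(1-\epsilon_q)\|\boldsymbol z\|_q^2\le\|\bar{\boldsymbol B}[i]\boldsymbol z\|_2^2\le(1+\epsilon_q)\|\boldsymbol z\|_q^2\quad\text{for all }\boldsymbol z.\tag{5}$$

*Let $\sigma_q$ be the least number such that*

$$\|\boldsymbol B[i]\boldsymbol z\|_2^2\le\sigma_q\|\boldsymbol z\|_q^2\quad\text{for all }i,\boldsymbol z.\tag{6}$$

The Euclidean norm in (6) follows [5, Definition 5], where the constant is written $1+\sigma_q$. In [4, Eq. (18)], the left side is printed with the $\ell_q$ norm. Section 5.2 shows that the literal version of the theorem follows from ours for $q\le2$ and is false for every $q>2$.

**Definition 3** *Let $\epsilon'_q$ be the least number such that*

$$(1-\epsilon'_q)\|\boldsymbol v\|_q^2\le\|\boldsymbol v\|_2^2\le(1+\epsilon'_q)\|\boldsymbol v\|_q^2\quad\text{for all }i\text{ and }\boldsymbol v\in S_i.\tag{7}$$

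Both theorems will be instances of the single condition

$$(k\kappa+k-1)\,\mu_S<1.\tag{8}$$

The conditions (9) and (10) below are those of [4].

**Theorem 1** *Let $\boldsymbol y$ be a combination of $k$ blocks. If $\epsilon_q<1$ and (8) holds with $\kappa=\sqrt{\sigma_q/(1-\epsilon_q)}$, then $P_{\ell_q/\ell_1}$ and $P_{\ell_q/\ell_0}$ are equivalent. In particular, they are equivalent if*

$$\left(k\sqrt{\frac{\sigma_q}{1+\epsilon_q}}+k-1\right)\mu_S<\frac{1-\epsilon_q}{1+\epsilon_q}.\tag{9}$$

**Theorem 2** *Let $\boldsymbol y$ be a combination of $k$ blocks. If $\epsilon'_q<1$ and (8) holds with $\kappa=\sqrt{(1+\epsilon'_q)/(1-\epsilon'_q)}$, then $P'_{\ell_q/\ell_1}$ and $P'_{\ell_q/\ell_0}$ are equivalent. In particular, they are equivalent if*

$$(2k-1)\,\mu_S<\frac{1-\epsilon'_q}{1+\epsilon'_q}.\tag{10}$$

The main step is the following.

**Proposition 1** *Assume (A), (B) and (8). For every decomposition (3), every solution $\boldsymbol c$ of $P_f$ satisfies $\boldsymbol B[i]\boldsymbol c[i]=\boldsymbol s_i$ for all $i$, and $f_i(\boldsymbol c[i])=0$ for $i\notin\Lambda$.*

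*Proof.* The errors $\boldsymbol v_i\triangleq\boldsymbol s_i-\boldsymbol B[i]\boldsymbol c[i]\in S_i$ sum to zero. Let $M\triangleq\max_{i\in\Lambda}\|\boldsymbol v_i\|_2$, with $M=0$ if $\Lambda$ is empty. For $i\in\Lambda$, use (B) to write $\boldsymbol v_i=\boldsymbol B[i]\boldsymbol z_i$ with $f_i(\boldsymbol z_i)\le\kappa M$.

The vector with blocks $\boldsymbol c[i]+\boldsymbol z_i$ on $\Lambda$ and zero elsewhere is feasible. Using (A), the optimality of $\boldsymbol c$ and the triangle inequality in turn, we get

$$\sum_{i\notin\Lambda}\|\boldsymbol v_i\|_2\le\sum_{i\notin\Lambda}f_i(\boldsymbol c[i])\le\sum_{i\in\Lambda}\big(f_i(\boldsymbol c[i]+\boldsymbol z_i)-f_i(\boldsymbol c[i])\big)\le k\kappa M.\tag{11}$$

If $M>0$, choose $l\in\Lambda$ with $\|\boldsymbol v_l\|_2=M$. At most $k-1$ other indices lie in $\Lambda$, so

$$M^2=-\boldsymbol v_l^\top\sum_{i\ne l}\boldsymbol v_i\le\mu_SM\sum_{i\ne l}\|\boldsymbol v_i\|_2\le\mu_S(k-1+k\kappa)M^2<M^2,\tag{12}$$

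a contradiction. Hence $M=0$, and (11) gives $\boldsymbol v_i=0$ and $f_i(\boldsymbol c[i])=0$ for $i\notin\Lambda$. ∎

*Proof of Theorems 1 and 2.* For Theorem 1, take $f_i(\boldsymbol z)=\sqrt{\sigma_q}\,\|\boldsymbol z\|_q$. Then (A) is (6). For (B), expand $\boldsymbol v$ in the columns of $\bar{\boldsymbol B}[i]$, set the other coefficients to zero, and use the lower bound in (5). For Theorem 2, take $f_i(\boldsymbol z)=\sqrt{1+\epsilon'_q}\,\|\boldsymbol B[i]\boldsymbol z\|_q$. Then (A) and (B) are the upper and lower bounds in (7).

In both cases the convex program has a solution, because it minimizes a norm over a nonempty affine set, in the variable $\boldsymbol c$ or $(\boldsymbol B[i]\boldsymbol c[i])_i$ respectively. The non-convex program has one because its objective takes finitely many values. Let $\boldsymbol c^*$ and $\boldsymbol c^0$ be any solutions of the convex and the non-convex program. At most $k$ of the vectors $\boldsymbol B[i]\boldsymbol c^0[i]$ are nonzero, so they also form a decomposition (3). Proposition 1, applied to both decompositions, gives

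$$\boldsymbol B[i]\boldsymbol c^0[i]=\boldsymbol B[i]\boldsymbol c^*[i]=\boldsymbol s_i\quad\text{for all }i.$$

Thus the non-convex minimum is at least $|\Lambda|$. The vector $\boldsymbol c^*$ attains this value, since $f_i(\boldsymbol c^*[i])=0$ outside $\Lambda$. This proves equivalence.

Finally, (9) forces $\epsilon_q<1$. With $r=\sqrt{(1+\epsilon_q)/(1-\epsilon_q)}\ge1$, it reads $(rk\kappa+r^2(k-1))\mu_S<1$, which implies (8). Likewise, (10) forces $\epsilon'_q<1$ and reads $(2k-1)\kappa^2\mu_S<1$, which implies (8) because $\kappa\ge1$. ∎

## 5. Examples

We now examine the limits of Theorem 1. In both examples each block is a single column, so the programs do not depend on $q$.

### 5.1. Sharpness of the Condition

We adapt the familiar regular simplex example, which covers $\kappa=1$. Fix $k\ge1$ and $\kappa\ge1$, not both equal to $1$, and put $\mu=1/(k\kappa+k-1)<1$. Choose unit vectors $\boldsymbol u_1,\dots,\boldsymbol u_k$ with pairwise inner products $-\mu$. They exist because $(k-1)\mu<1$ makes the prescribed Gram matrix positive definite. The vector $\boldsymbol w=\frac1{k\kappa}\sum_i\boldsymbol u_i$ satisfies $\boldsymbol u_i^\top\boldsymbol w=\mu$ and $\|\boldsymbol w\|_2^2=\mu/\kappa$.

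Take an integer $p\ge1+1/\mu$. In a space orthogonal to all the $\boldsymbol u_i$, let $\boldsymbol t_1,\dots,\boldsymbol t_p$ be the unit vertices of a regular simplex centered at the origin. The unit vectors $\boldsymbol w_j=\boldsymbol w+\sqrt{1-\mu/\kappa}\;\boldsymbol t_j$ satisfy

$$\boldsymbol u_i^\top\boldsymbol w_j=\mu,\qquad\boldsymbol w_j^\top\boldsymbol w_{j'}=\frac\mu\kappa-\frac{1-\mu/\kappa}{p-1}\in[-\mu,\mu]\quad(j\ne j').$$

The dictionary with columns $\boldsymbol u_i/\kappa$ and $\boldsymbol w_j$ has $\mu_S=\mu$, $\sigma_q=1$ and $\epsilon_q=1-\kappa^{-2}$. Its constant in Theorem 1 is therefore $\kappa$, and the two sides of (8) are equal. However,

$$\boldsymbol y=\sum_{i=1}^k\frac{\boldsymbol u_i}{\kappa}=\frac kp\sum_{j=1}^p\boldsymbol w_j$$

gives two representations of cost $k$. The $k$-block representation is not the unique minimizer, so equivalence fails. Hence, in Theorem 1, the threshold (8) cannot be improved as a function of $k$ and $\kappa$.

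### 5.2. Choice of Norm in the Upper Constant

Let $\tilde\sigma_q$ be defined as in (6), but with $\|\boldsymbol B[i]\boldsymbol z\|_q^2$ on the left, as printed in [4]. For $1\le q\le2$ we have $\|\cdot\|_2\le\|\cdot\|_q$, so $\sigma_q\le\tilde\sigma_q$. Condition (9) with $\tilde\sigma_q$ then implies (9) with $\sigma_q$, and Theorem 1 proves the literal statement.

For $q>2$, consider the five unit vectors

$$\boldsymbol b_\pm=\tfrac14(1,1,1,\pm\sqrt{13})^\top,\qquad\boldsymbol e_1,\ \boldsymbol e_2,\ \boldsymbol e_3\in\mathbb R^4,$$

where $\boldsymbol e_j$ are standard basis vectors. Here $\mu_S=5/8$ and $\epsilon_q=0$. The representations of $\boldsymbol y=\boldsymbol b_++\boldsymbol b_-$ are

$$\boldsymbol c=\left(t,\ t,\ \tfrac{1-t}2,\ \tfrac{1-t}2,\ \tfrac{1-t}2\right)^\top,\qquad t\in\mathbb R.$$

The block count is minimized only at $t=1$, while the convex objective $2|t|+\frac32|1-t|$ is minimized only at $t=0$.

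Now replace $\boldsymbol y$ and each column by $N$ stacked copies of itself, divided by $\sqrt N$. This preserves $\mu_S$, $\epsilon_q$ and the set of representations, and it gives $\sqrt{\tilde\sigma_q}\le N^{1/q-1/2}$. For large $N$, the literal condition for $k=2$, namely $\frac58(2\sqrt{\tilde\sigma_q}+1)<1$, holds although the two programs have different solutions. Thus the printed norm must be corrected as in [5].

## 6. Conclusions

We proved both recovery theorems of Elhamifar and Vidal, for all $q\ge1$ and arbitrary blocks, from two observations. Optimality bounds the total error outside the support by $k\kappa$ times the largest error on it. Incoherence then prevents the other errors from cancelling the largest one, so all errors vanish. The resulting condition $(k\kappa+k-1)\mu_S<1$ is implied by each of the original conditions and is sharp for $P_{\ell_q/\ell_1}$.
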